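# A Bias-Variance Trade-off in the Worst-Case Cost of Empirical CVaR Decisions for Smooth Robust Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust convex problem whose uncertainty set is known only through $N$ samples is usually replaced by the scenario problem, which minimizes the largest sampled cost. Minimizing the empirical conditional value-at-risk (CVaR) instead is regarded as giving up some robustness. We show that it can give a decision with a smaller true worst-case cost.

Suppose that the worst-case cost grows quadratically around its minimizer, and that the worst scenario for this minimizer is unique, nondegenerate, and lies on a smooth part of the boundary of a set of dimension $d\ge2$, where the sampling density is smooth and positive. At a suitable confidence level, the excess worst-case cost of the CVaR decision is then $O(N^{-4/(d+3)})$. The same rate is reached without knowing $d$, by allowing the scenario constraints any fixed positive total slack. If the minimizer is interior and two explicit constants are nonzero, this order is exact, whereas the scenario decision has exact order $N^{-2/(d+1)}$. For $d\ge5$, no rule based on the sampled cost functions has a better uniform rate. An example shows that the gain can disappear when there are two worst scenarios.

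**Key words.** Robust Optimization, Conditional Value-at-Risk, Scenario Approach, Minimax Rate, Support Vector Machine.

## 1 Introduction

Robust optimization seeks a decision whose largest cost over an uncertainty set is as small as possible. When the set is accessible only through random samples, the standard substitute is the scenario problem [3]. Takeda & Kanamori [16] embedded it in a family of problems that minimize the empirical CVaR at level $\beta$, that is, the mean of the $k=(1-\beta)N$ largest sampled costs.

In their Example 3.6 and Figure 3, they bound the gap between the robust optimal value and the empirical CVaR optimal value by a bias term plus a variance term, and choose $\beta$ to balance the two. Their conclusions ask for a strategy for selecting $\beta$. For optimal values, however, the trade-off is a feature of the bound alone. The empirical optimal value is non-decreasing in $\beta$ and never exceeds the robust value, so the scenario problem always has the smallest gap.

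In this paper we ask the question for decisions. *Can the empirical CVaR decision have a smaller true worst-case cost than the scenario decision, and if so, which $\beta$ is best?* We call the excess worst-case cost of a decision its regret. Suppose that the worst-case cost is smooth and grows quadratically, and that a random scenario comes within $s$ of it with probability of order $s^{D/2}$, log-Lipschitz in the decision. A unique nondegenerate worst scenario on a smooth boundary in $R^d$ gives $D=d+1$. We prove the following.

(i). The expected regret is at most of order $(k/N)^{4/D}+(k/N)^{2/D}/k$. Under the nondegeneracy conditions of Theorem 3.4, this is the exact order for small $k/N$, and we find the leading constants as $k\to\infty$. For $D>2$, the best level then lowers the sample size needed for regret $\epsilon$ from order $\epsilon^{-D/2}$ to order $\epsilon^{-(D+2)/4}$.

(ii). One convex program attains the rate $N^{-4/(D+2)}$ without knowing $D$ or any other constant. It is the scenario problem with a total slack budget that does not depend on $N$.

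(iii). For $D=d+1$ and $d\ge5$, this rate is minimax optimal among rules that see only the sampled cost functions.

Earlier guarantees for the worst-case quality of scenario solutions [9, 13] rest on how closely sampled costs approach the worst cost. Anderson, Xu & Zhang [1], the closest work on CVaR, bound the error of CVaR solutions as $\beta\to1$ through uniform convergence of the objective. They also observe numerically, for CVaR constraints, that lowering the level can help. In our setting, uniform closeness of objective values cannot give a regret bound below $N^{-2/D}$, since the sampled objective is off by at least that order for every $\beta$. We compare gradients instead, whose leading errors cancel over the tail. Deo & Murthy [5] take another route to high reliability, extrapolating solutions across levels.

Several ingredients come from elsewhere. Meunier et al. [11, 12] showed that averaging the best sampled points locates the optimum of a function better than keeping the single best. The same cancellation operates here, although the set of best points now moves with the decision. Balancing bias and variance through the number of extremes is classical [7]. Our asymptotic analysis follows the convexity method of Pollard [14], as used for intermediate quantiles by Chernozhukov [4]. The slack constraint is a sampled integrated chance constraint [10], and the violation probability of scenario programs with slack is studied in [6]. To our knowledge, the regret rates, their optimality and the adaptivity of a fixed budget are new.

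Section 2 introduces the problems and assumptions. Section 3 states the results, and Section 4 proves them. Section 5 applies them to classification and regression, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Robust Problem and Sampled Problems

Let $X\subset R^n$ be compact and convex. Let $f(x,u)$ be convex in $x\in R^n$ and measurable in $u\in\mathcal U$, and suppose that
$$W(x):=\sup_{u\in\mathcal U}f(x,u)$$
is finite. Let $x^*$ minimize $W$ over $X$. The *regret* of $x\in X$ is $\mathcal R(x):=W(x)-W(x^*)$.

Draw independent samples $u^1,\dots,u^N$ from a distribution on $\mathcal U$. For an integer $1\le k\le N$, the empirical CVaR problem at level $\beta=1-k/N$ is [15, 16]
$$(P_k)\qquad \min_{x\in X,\,\alpha}\ \widehat F_k(x,\alpha):=\alpha+\frac1k\sum_{i=1}^N[f(x,u^i)-\alpha]^+ .$$
The function $\widehat\phi_k(x):=\min_\alpha\widehat F_k(x,\alpha)$ is the mean of the $k$ largest sampled costs. Thus $(P_1)$ is the scenario problem. For $\lambda>0$ we also consider
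$$(B_\lambda)\qquad \min_{x\in X,\,\alpha}\ \alpha\quad\text{s.t.}\quad\sum_{i=1}^N[f(x,u^i)-\alpha]^+\le\lambda .$$
This problem satisfies Slater's condition. Writing its Lagrange multiplier as $1/((1-\beta)N)$ shows that its solutions minimize the empirical CVaR at a level $\beta\in[0,1)$ determined by the data.

We write $\hat x_k$ and $\tilde x_\lambda$ for any measurably chosen optimal decisions of $(P_k)$ and $(B_\lambda)$.

### 2.2 Smooth Worst Case

Define the gap of a scenario and its distribution function by
$$\Delta_x(u):=W(x)-f(x,u)\ge0,\qquad T(x,s):=\Pr\{\Delta_x(u)\le s\}.$$

**Assumption 2.1.** There are positive constants $L,\mu,K,D,r_0$ such that the following hold for $x,x'$ in the open ball $\mathcal B$ of radius $r_0$ about $x^*$, and for $0<s\le r_0$.

- (A1) $W$ has an $L$-Lipschitz gradient on $\mathcal B$, and $\mathcal R(x)\ge\mu\|x-x^*\|^2$ on $X\cap\mathcal B$.
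- (A2) $K^{-1}s^{D/2}\le T(x,s)\le Ks^{D/2}$.
- (A3) $T(x',s)\le e^{K\|x-x'\|}\,T(x,s)$.

The individual costs may be nonsmooth, and $x^*$ may lie on the boundary of $X$. The main source of examples is the following.

**Definition 2.2.** The worst case is *regular* if these conditions hold.

- $\mathcal U\subset R^d$ is compact, $f$ is continuous, and $f(x^*,\cdot)$ has a unique maximizer $u^*$ on $\mathcal U$.
- Near $u^*$ there are $C^3$ coordinates $(y,z)\in R^{d-m}\times R^m$ in which $u^*=0$ and $\mathcal U=\{z\ge0\}$.
- $f$ is $C^3$ near $(x^*,u^*)$, and at that point $-f_{yy}\succ0$ and $-f_{z_j}>0$ for all $j$.
- Near $u^*$ the distribution has a positive $C^1$ density $g(y,z)$ on $\mathcal U$.

The conditions on the maximizer are the usual ones of linear independence, strict complementarity and second-order sufficiency, with $m$ active constraints.

**Proposition 2.3.** *Suppose that the worst case is regular. For $x$ near $x^*$, the function $f(x,\cdot)$ has a unique maximizer $(\bar y(x),0)$, and $\bar y$ and $W$ are $C^2$. Conditions (A2) and (A3) hold with $D=d+m$. As $s\to0$,*
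$$T(x,s)\sim c(x)s^{D/2},\qquad c(x)=\frac{(2\pi)^{(d-m)/2}\,g(\bar y(x),0)}{\Gamma(D/2+1)\sqrt{\det A(x)}\,\prod_j\gamma_j(x)},\tag{1}$$
*where $A(x)=-f_{yy}$ and $\gamma(x)=-f_z$ are evaluated at $(x,\bar y(x),0)$.*

The proof is in Section 4.2. A regular worst case and quadratic growth therefore imply Assumption 2.1.

For instance, the norm-constrained model of [16] has $f=f_0(x)+\sum_ju_jf_j(x)$ on $\{u\ge0,\ \|u\|\le1\}$. Under the uniform distribution it is regular if the numbers $f_j(x^*)$, $j\ge1$, are nonzero and not all negative. Then $m-1$ is the number of negative ones.

## 3 Regret of Empirical CVaR Decisions

### 3.1 Upper Bounds

In the next two theorems, $\eta\in(0,1)$, $t:=n+\log(1/\eta)$, and $C$ depends only on $L,\mu,K,D,r_0$.

**Theorem 3.1.** *Under Assumption 2.1, if $k+t\le N/C$, then with probability at least $1-\eta$,*
$$\mathcal R(\hat x_k)\le C\left\{\Big(\frac{k+t}{N}\Big)^{4/D}+\frac{t}{k+t}\Big(\frac{k+t}{N}\Big)^{2/D}\right\}.$$

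**Theorem 3.2.** *Under Assumption 2.1, if $(1+t/\lambda)(\lambda/N)^{2/(D+2)}\le1/C$, then with probability at least $1-\eta$,*
$$\mathcal R(\tilde x_\lambda)\le C\Big(1+\frac t\lambda\Big)\Big(\frac\lambda N\Big)^{4/(D+2)}.$$

Put $\mathcal E(k,N):=(k/N)^{4/D}+(k/N)^{2/D}/k$.

**Corollary 3.3.** *Fix a problem satisfying Assumption 2.1, and fix $\lambda>0$. Every moment of $\mathcal R(\hat x_k)/\mathcal E(k,N)$ and of $N^{4/(D+2)}\mathcal R(\tilde x_\lambda)$ is bounded uniformly in $k$ and $N$.*

*Proof:* Since $\mathcal R$ is bounded on $X$, we may assume that $N$ is large and $k\le N/(2C)$. Each ratio is at most a polynomial in $t$ with probability at least $1-e^{n-t}$, for $t$ up to a positive power of $N$. Each ratio is also always at most a polynomial in $N$. Integrating the tails proves the claim. ∎

### 3.2 Exact Rates and Lower Bounds

For a regular worst case, evaluate $H=f_{xx}$, $B=f_{xy}$ and $A=-f_{yy}$ at $(x^*,u^*)$. Implicit differentiation gives $\bar y'(x^*)=A^{-1}B^\top$ and
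$$M:=\nabla^2W(x^*)=H+S,\qquad S:=BA^{-1}B^\top .$$
When $M\succ0$, define
$$c:=c(x^*),\qquad b:=\nabla\log c(x^*)^\top M^{-1}\nabla\log c(x^*),\qquad v:=\operatorname{tr}(M^{-1}S).$$
Thus $v>0$ means that the worst scenario moves with the decision to first order. Likewise, $b>0$ means that the tail constant $c(x)$ changes to first order.

**Theorem 3.4.** *Suppose that the worst case is regular, $x^*$ is interior to $X$, $M\succ0$, and $b,v>0$.*

*(a) If $k\to\infty$ and $k/N\to0$, then*
$$E\,\mathcal R(\hat x_k)\sim\frac{2b}{(D+2)^2}\Big(\frac{k}{cN}\Big)^{4/D}+\frac{v}{(D+2)k}\Big(\frac{k}{cN}\Big)^{2/D}.$$

*(b) There is $\tau_0>0$ such that $E\,\mathcal R(\hat x_k)\asymp\mathcal E(k,N)$ uniformly for $1\le k\le\tau_0N$. In particular, $E\,\mathcal R(\hat x_1)\asymp N^{-2/D}$.*

*(c) For fixed $\lambda>0$ and $N\to\infty$,*
$$E\,\mathcal R(\tilde x_\lambda)\sim\frac{2}{(D+2)^2}\Big(b+\frac v\lambda\Big)\Big(\frac{(D+2)\lambda}{2cN}\Big)^{4/(D+2)}.$$

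Let $D>2$. Among deterministic levels tending to one, the best have $1-\beta\asymp N^{-D/(D+2)}$. The expression in (c) is minimized at
$$\lambda^*=\frac{(D-2)v}{4b}.$$
Its minimum is asymptotic to the minimum of (a) over $k$. So a budget independent of $N$ matches the best of these levels, including the constant.

**Theorem 3.5.** *Let $d\ge5$, $X=[-\frac12,\frac12]$ and $f(x,u)=u_1x+u_2$. There are $c_0>0$ and, for every large $N$, two convex bodies $\mathcal U_\pm\subset R^d$ with the following properties under uniform sampling.*

*(a) Both problems have a regular worst case, and satisfy Assumption 2.1 with $D=d+1$ and constants independent of $N$.*

*(b) For every rule, possibly randomized, that maps the functions $f(\cdot,u^1),\dots,f(\cdot,u^N)$ to a decision, one of the two problems gives regret at least $c_0N^{-4/(d+3)}$ with probability at least $1/4$.*

Projecting $\mathcal U_\pm$ and their distributions onto the first two coordinates preserves Assumption 2.1. Over the class defined by that assumption, the bound therefore also holds for rules that know $f$ and observe the samples themselves.

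The next example shows that uniqueness of the worst scenario cannot be dropped.

**Example 3.6.** Let $X=[-1,1]$ and $f(x,u)=|x-u_1|$, with density proportional to $2+u_1$ on the unit ball of $R^d$. Then $\mathcal R(x)=|x|$, and $x^*=0$ has two nondegenerate worst scenarios. With $D=d+1$ and some $a>0$,
$$\Pr\{1-u_1\le s\}\sim3as^{D/2},\qquad\Pr\{1+u_1\le s\}\sim as^{D/2}.$$
Let $k/N\to0$, define $s$ by $Nas^{D/2}=k/4$, and fix a small $\epsilon>0$. Consider the event that more than $k/2$ samples have $1-u_1\le(1-\epsilon)s$, and fewer than $k/2$ have $1+u_1\le(1+\epsilon)s$. Its probability is bounded below, by the Poisson limit for bounded $k$ and the law of large numbers for $k\to\infty$.

On this event, if $|x|\le\epsilon s$, any choice of the $k$ largest costs has a strict majority of samples with $u_1>x$. Hence $\widehat\phi_k$ has a negative right derivative at $x$. It follows that $E\,\mathcal R(\hat x_k)$ is at least of order $(k/N)^{2/D}$. No sequence of levels tending to one improves on the order $N^{-2/D}$.

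## 4 Convergence Properties of Sampled Decisions

### 4.1 Proofs of Theorems 3.1 and 3.2

In this subsection, constants depend only on $L,\mu,K,D,r_0$. Put $s_1=\min(r_0,r_0^2/9)$. Fix $x$ with $\|x-x^*\|\le r_0/2$. Choose a measurable subgradient $\zeta(u)\in\partial_xf(x,u)$, and set
$$\xi(u):=\zeta(u)-\nabla W(x),\qquad\Psi(x,s):=E[s-\Delta_x]^+=\int_0^sT(x,s')\,ds' .$$
The first lemma is the source of the gain. Scenarios with gap below $s$ have gradient errors $O(\sqrt s)$, but their mean error is $O(s)$.

**Lemma 4.1.** *For $0<s\le s_1$, we have $\|\xi\|\le(1+L/2)\sqrt s$ on $\{\Delta_x\le s\}$, and*
$$\big\|E[\xi\,\mathbf 1\{\Delta_x<s\}]\big\|\le Ks\,T(x,s).$$

*Proof:* For $\|h\|<r_0/2$, convexity of $f$ and (A1) give
$$0\le\Delta_{x+h}\le\Delta_x-\xi^\top h+\tfrac L2\|h\|^2.\tag{2}$$
Taking $h$ of length $\sqrt s$ in the direction of $\xi$ proves the first claim.

Next, $[s-\Delta_{x+h}]^+\ge[s-\Delta_x]^++(\Delta_x-\Delta_{x+h})\mathbf 1\{\Delta_x<s\}$. Take expectations and use (2) and (A3):
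$$h^\top E[\xi\,\mathbf 1\{\Delta_x<s\}]\le(e^{K\|h\|}-1)\Psi(x,s)+\tfrac L2\|h\|^2 .$$
Divide by $\|h\|$, let $h\to0$ along each direction, and use $\Psi(x,s)\le sT(x,s)$. ∎

Let $Y(s):=\sum_i\xi(u^i)\mathbf 1\{\Delta_x(u^i)<s\}$.

**Lemma 4.2.** *Let $\bar s\le s_1$ and $\bar n:=N\bar s^{D/2}\ge t'\ge1$. With probability at least $1-2e^{-t'}$,*
$$\sup_{s\le\bar s}\|Y(s)\|\le C\big(\bar n\bar s+\sqrt{\bar n\bar st'}\big).$$

*Proof:* Let $J$ count the samples with gap at most $\bar s$. By (A2), $Ee^J\le e^{(e-1)K\bar n}$, so $J\le C\bar n$ with probability at least $1-e^{-t'}$.

Condition on the indices of these $J$ samples. They are then independent and identically distributed. By Lemma 4.1, each summand of $Y(s)$ has norm at most $a:=(1+L/2)\sqrt{\bar s}$, and its conditional mean has norm at most $K\bar s$.

By symmetrization, the expected supremum of the centered sum is at most twice that of the sum with independent random signs. After the samples are ordered by their gaps, the latter supremum is at most the maximal norm of a martingale in the signs. Doob's $L^2$ inequality bounds its expectation by $2a\sqrt J$. Changing one sample changes the centered supremum by at most $2a$. The bounded differences inequality [2] now gives
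$$\sup_{s\le\bar s}\|Y(s)\|\le JK\bar s+4a\sqrt J+a\sqrt{2Jt'}$$
with conditional probability at least $1-e^{-t'}$. ∎

Convexity converts gradient bounds at single points into a regret bound, with no logarithmic loss in $N$.

**Lemma 4.3.** *Let $\Phi$ be a random finite convex function on $R^n$, and let $0<r\le1/C$. Suppose that for each fixed $x$ with $\|x-x^*\|\le r_0/2$, with probability at least $1-p$, some subgradient of $\Phi$ at $x$ is within $r$ of $\nabla W(x)$. Then with probability at least $1-C^np$, every minimizer of $\Phi$ over $X$ has regret at most $Cr^2$.*

*Proof:* Put $C_1=3(1+3L)$ and $\rho=2C_1r/\mu$. The ball of radius $\rho+2r\le r_0/2$ about $x^*$ contains an $r$-net of at most $C^n$ points. Suppose that the hypothesis is met at all of them.

Let $\|x-x^*\|\le\rho$ and $\zeta\in\partial\Phi(x)$. Let $e$ be a unit vector in the direction of $\zeta-\nabla W(x)$. Choose a net point $x'$ within $r$ of $x+2re$, with its good subgradient $\zeta'$. Monotonicity of subgradients gives
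$$r\|\zeta-\nabla W(x)\|\le(\zeta-\nabla W(x))^\top(x'-x)\le(\zeta'-\nabla W(x))^\top(x'-x)\le(r+3Lr)\,3r .$$
Thus $\Phi-W$ is $C_1r$-Lipschitz on the ball of radius $\rho$.

If $x\in X$ lies in this ball and $\Phi(x)\le\Phi(x^*)$, then
$$\mu\|x-x^*\|^2\le\mathcal R(x)\le C_1r\|x-x^*\| .$$
Hence $\|x-x^*\|\le\rho/2$ and $\mathcal R(x)\le C_1^2r^2/\mu$. The set $\{x\in X:\Phi(x)\le\Phi(x^*)\}$ is convex, contains $x^*$ and misses the boundary of the ball. It therefore lies inside the ball. ∎

In the next two proofs, $t'$ is a constant multiple of $t$, large enough that $3C^ne^{-t'}\le\eta$ for the constant of Lemma 4.3.

*Proof of Theorem 3.1:* Define $\bar s$ by $\bar n=C_2(k+t')$, with $C_2$ large. The hypothesis ensures $\bar s\le s_1$. By (A2) and Chernoff's bound, the $k$-th smallest gap $s_{(k)}$ is at most $\bar s/2$ with probability at least $1-e^{-t'}$.

Give weight $1/k$ to each sample with gap below $s_{(k)}$, and share the remaining weight equally among those with gap $s_{(k)}$. The weighted mean of the $\zeta(u^i)$ is a subgradient of $\widehat\phi_k$ at $x$. Its difference from $\nabla W(x)$ is a convex combination of $Y(s_{(k)})/k$ and the right limit $Y(s_{(k)}+)/k$.

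Use Lemma 4.2 when $k\ge t$, and the first claim of Lemma 4.1 when $k<t$. With probability at least $1-3e^{-t'}$, the difference has norm at most
$$r=C\big(\bar s+\sqrt{\bar st/(k+t)}\big).$$
The hypothesis makes $r$ small enough for Lemma 4.3, which proves the theorem. ∎

*Proof of Theorem 3.2:* The least feasible $\alpha$ for a given $x$ is the convex function
$$\Phi(x)=\max_{\emptyset\ne I\subset\{1,\dots,N\}}\frac1{|I|}\Big(\sum_{i\in I}f(x,u^i)-\lambda\Big).$$
Put $\hat s=W(x)-\Phi(x)$, so that $\sum_i[\hat s-\Delta_x(u^i)]^+=\lambda$. The maximum is attained at $I=\{i:\Delta_x(u^i)<\hat s\}$, and $|I|\ge\lambda/\hat s$ because gaps are nonnegative. Thus $\nabla W(x)+Y(\hat s)/|I|$ is a subgradient of $\Phi$ at $x$.

Define $\bar s$ by $\bar n\bar s=C_3\lambda$, with $C_3$ large, so that $\bar s=(C_3\lambda/N)^{2/(D+2)}$. The hypothesis ensures $\bar s\le s_1$ and $\lambda/\bar s\ge2t'$. The number of gaps at most $\bar s/2$ has mean at least $4\lambda/\bar s$. With probability at least $1-e^{-t'}$ it is at least $2\lambda/\bar s$, which forces $\hat s\le\bar s$. By Lemma 4.2, with probability at least $1-3e^{-t'}$,
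$$\frac{\|Y(\hat s)\|}{|I|}\le\frac{\bar s}{\lambda}\,C\big(\lambda+\sqrt{\lambda t}\big)=C\bar s\big(1+\sqrt{t/\lambda}\big).$$
Lemma 4.3 again applies and completes the proof. ∎

### 4.2 Proof of Proposition 2.3

From now on, constants may depend on the problem, but not on $k$ or $N$.

The implicit function theorem gives a $C^2$ solution $\bar y(x)$ of $f_y(x,\bar y(x),0)=0$. Taylor's formula with integral remainder gives
$$\delta_x(y,z):=f(x,\bar y(x),0)-f(x,\bar y(x)+y,z)=\tfrac12y^\top\widetilde A(x,y)\,y+\widetilde\gamma(x,y,z)^\top z.\tag{3}$$
Here $\widetilde A$ and $\widetilde\gamma$ are $C^1$, and equal $A(x)$ and $\gamma(x)$ at $(y,z)=0$. Put $Q_x=\frac12y^\top A(x)y+\gamma(x)^\top z$. As $(y,z)\to0$ with $z\ge0$, uniformly for $x$ near $x^*$,
$$\delta_x=(1+o(1))Q_x,\qquad\|\nabla_x\delta_x\|\le C\delta_x,\qquad(y^\top\nabla_y+2z^\top\nabla_z)\delta_x=(2+o(1))\delta_x .\tag{4}$$

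Fix a small neighborhood of $u^*$. By compactness and uniqueness of $u^*$, all costs outside it are below $f(x,\bar y(x),0)$ by a fixed amount when $x$ is close to $x^*$. Thus $(\bar y(x),0)$ is the unique maximizer, $W(x)=f(x,\bar y(x),0)$, and all small gaps are described by (3).

The substitution $(y,z)\mapsto(\sqrt s\,y,sz)$ has Jacobian $s^{D/2}$, with $D=d+m$. It shows that
$$s^{-D/2}T(x,s)\to g(\bar y(x),0)\operatorname{Vol}\{z\ge0,\ Q_x\le1\}$$
uniformly in $x$. By homogeneity, this volume equals $\int_{z\ge0}e^{-Q_x}/\Gamma(D/2+1)$. This proves (1) and (A2).

Finally, (4) implies $\delta_{x'}\le e^{C\|x-x'\|}\delta_x$ and $\delta_{x'}(\theta y,\theta^2z)\le\theta\,\delta_{x'}(y,z)$ for $0<\theta\le1$. With $\theta=e^{-C\|x-x'\|}$, this dilation maps $\{\delta_x\le s\}$ into $\{\delta_{x'}\le s\}$. Its Jacobian is $\theta^D$. The corresponding points of $\mathcal U$ are at distance $O(\|x-x'\|)$, and $\log g$ is Lipschitz. Hence $T(x',s)\ge e^{-K\|x-x'\|}T(x,s)$ for some $K$. Exchanging $x$ and $x'$ gives (A3). ∎

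### 4.3 Proof of Theorem 3.4

Write $\Delta=\Delta_{x^*}$, $Q=Q_{x^*}$ and $G(u)=f_x(x^*,u)$. Since $\nabla W(x^*)=0$, we have $G=By+O(\Delta)$ near $u^*$.

**Step 1: tail moments.** Write $(y,z)=(\theta\omega_y,\theta^2\omega_z)$ with $Q(\omega)=1$. Lebesgue measure is proportional to $\theta^{D-1}d\theta\,\nu(d\omega)$ for a probability measure $\nu$. By (4), near $\Delta=0$ the pair $(\Delta,\omega)$ has law
$$(1+o(1))\,\tfrac D2c\,\Delta^{D/2-1}\,d\Delta\,\nu(d\omega),\qquad\text{and}\qquad G=\sqrt\Delta\,(B\omega_y+o(1)),\tag{5}$$
uniformly in $\omega$.

Under the density proportional to $e^{-Q}$, the variables $Q$ and $\omega$ are independent, $EQ=D/2$, and $y$ is centered with covariance $A^{-1}$. Hence $\int\omega_y\,d\nu=0$ and $\int\omega_y\omega_y^\top d\nu=\frac2DA^{-1}$. It follows that
$$E[GG^\top\mid\Delta<s]=\frac{2s}{D+2}\,(S+o(1)).\tag{6}$$

For the mean, differentiation under the expectation gives $E[G\,\mathbf 1\{\Delta<s\}]=\nabla_x\Psi(x^*,s)$. By (3),
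$$\frac{\Psi(x,s)}{s^{D/2+1}}=\int_{z\ge0}\Big[1-\tfrac12y^\top\widetilde A(x,\sqrt sy)y-\widetilde\gamma(x,\sqrt sy,sz)^\top z\Big]^+g(\bar y(x)+\sqrt sy,sz)\,dy\,dz,$$
where the integral is over a fixed bounded set. At $s=0$ it equals $2c(x)/(D+2)$. The $x$-gradient of the integrand is bounded and converges almost everywhere as $s\to0$. Dominated convergence gives
$$E[G\mid\Delta<s]=\frac{2s}{D+2}\,(\nabla\log c(x^*)+o(1)).\tag{7}$$

**Step 2: local expansion.** Let $k\to\infty$ and $k/N\to0$, where $k$ need not be an integer. Define $s$ by $NT(x^*,s)=k$, and put
$$r=s+\sqrt{s/k},\qquad\alpha_0=W(x^*)-s .$$
Then $s\sim(k/(cN))^{2/D}$, $r/\sqrt s\to0$ and $\sqrt s/r\le\sqrt k$. Consider the convex function
$$Z_N(h,a)=r^{-2}\big\{\widehat F_k(x^*+rh,\ \alpha_0+r\sqrt s\,a)-\widehat F_k(x^*,\alpha_0)\big\}.$$

Fix $(h,a)$ and set $e(u)=f(x^*+rh,u)-f(x^*,u)-r\sqrt s\,a$. Uniformly on $\{\Delta>2s\}$ we have $e=o(\Delta)$, so these samples contribute nothing for large $N$. On $\{\Delta\le2s\}$,
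$$e=rh^\top G+\tfrac12r^2(h^\top Hh+o(1))-r\sqrt s\,a=O(r\sqrt s).$$
Define the remainder $R\ge0$ by
$$[s-\Delta+e]^+-[s-\Delta]^+=e\,\mathbf 1\{\Delta<s\}+R .$$
Let $J$ count the samples with $\Delta<s$. Then
$$Z_N(h,a)=h^\top V_N+aV_N'+\frac J{2k}(h^\top Hh+o(1))+\frac1{kr^2}\sum_iR(u^i),\tag{8}$$
where
$$V_N=\frac1{kr}\sum_iG(u^i)\mathbf 1\{\Delta(u^i)<s\},\qquad V_N'=\frac{\sqrt s}r\Big(1-\frac Jk\Big).$$
We have $J/k\to1$ in probability and $V_N'=O_P(1)$. By (6) and (7), $V_N$ has bounded mean and variance. Its independent summands are $O(k^{-1/2})$, so its fourth moment is bounded too.

The remainder satisfies $R=O(r\sqrt s)$, and it vanishes outside a shell $|\Delta-s|\le Cr\sqrt s$. On that shell, $e=r\sqrt s\,(h^\top B\omega_y-a+o(1))$. Moreover, $R$ is 1-Lipschitz in $e$, and for constant $e$ its integral over $\Delta$ is $e^2/2$. The density in (5) is $(1+o(1))Dk/(2sN)$ on the shell. So the mean of the last term in (8) tends to
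$$\frac D4\int(h^\top B\omega_y-a)^2\,d\nu=\frac12h^\top Sh+\frac D4a^2 .$$
Its independent nonnegative summands are $O(\sqrt s/(kr))=O(k^{-1/2})$, so its variance tends to zero. Therefore
$$Z_N(h,a)-h^\top V_N-aV_N'\ \longrightarrow\ \tfrac12h^\top Mh+\tfrac D4a^2\quad\text{in probability.}\tag{9}$$

For convex functions, pointwise convergence in probability to a finite limit is uniform on compact sets [14]. The limit in (9) is positive definite and has no cross term. Comparing values on a small sphere about the minimizer of the approximating quadratic, and using convexity, shows that minimizers of $Z_N$ satisfy
$$h=-M^{-1}V_N+o_P(1).\tag{10}$$
The same argument gives (10) for minimizers of $Z_N(\cdot,a)$ at any random $a=O_P(1)$, and shows that the minimum is $O_P(1)$. The constraint $x\in X$ is inactive with probability tending to one.

**Step 3: proof of (a).** By (10), $\mathcal R(\hat x_k)/r^2=\frac12V_N^\top M^{-1}V_N+o_P(1)$. Corollary 3.3 and the fourth moment bound give uniform integrability. Using (6) and (7), we obtain
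$$E\,\mathcal R(\hat x_k)=\frac{2b\,s^2}{(D+2)^2}+\frac{v\,s}{(D+2)k}+o(r^2).\tag{11}$$
Since $b,v>0$, this proves (a).

**Step 4: proof of (c).** Choose $s$ by $N\Psi(x^*,s)=\lambda$, and put $k=NT(x^*,s)$. Then
$$s\sim\Big(\frac{(D+2)\lambda}{2cN}\Big)^{2/(D+2)},\qquad ks\to\frac{(D+2)\lambda}2.\tag{12}$$
In the variables of Step 2, the constraint of $(B_\lambda)$ reads
$$a\ge a_N+\frac r{\sqrt s}Z_N(h,a),\qquad a_N:=\frac{\sum_i[s-\Delta(u^i)]^+-\lambda}{kr\sqrt s}.$$
Here $Ea_N=0$ and $\operatorname{Var}a_N\le s/(kr^2)\le1$. Since $r/\sqrt s\to0$, with probability tending to one $a_N+1$ is feasible with $h=0$, and $a_N-1$ is infeasible for every $h$. Feasibility is monotone in $a$, so the optimal $a$ is $O_P(1)$.

At this $a$, the optimal $h$ minimizes $Z_N(\cdot,a)$ over the admissible decisions, since otherwise $a$ could be lowered. Thus (10) and (11) also hold for $\tilde x_\lambda$. Substituting (12) proves (c).

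**Step 5: proof of (b).** The upper bound is Corollary 3.3. If the lower bound failed for every $\tau_0$, it would fail along a sequence with $k/N\to0$, on which either $k\to\infty$ or $k$ is constant. Part (a) excludes the first case, so fix $k$.

Put $\ell=N^{-1/D}$, choose $y_0$ with $By_0\ne0$, and let $\epsilon\in(0,1)$ be small. On the set
$$\mathcal V=\{\|y-\ell y_0\|\le\epsilon\ell,\ \ 0\le z_j\le\ell^2\text{ for all }j\}$$
we have $\Delta\le C_0\ell^2$, with $C_0$ independent of $\epsilon$. Both $\mathcal V$ and $\{\Delta\le4C_0\ell^2\}$ have probability of order $1/N$. So with probability bounded below, exactly $k$ samples lie in $\mathcal V$ and all others have $\Delta>4C_0\ell^2$.

For $\|x-x^*\|\le\epsilon\ell$ and $u$ near $u^*$,
$$|f(x,u)-f(x^*,u)|\le C\epsilon\ell(\sqrt\Delta+\ell).$$
Away from $u^*$, the gaps stay bounded below. Hence, for small $\epsilon$, the $k$ samples in $\mathcal V$ have strictly the largest costs throughout this ball of decisions. There
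$$\nabla\widehat\phi_k(x)=\ell\,(By_0+O(\epsilon)+o(1))\ne0 .$$
Thus $\|\hat x_k-x^*\|>\epsilon\ell$. By (A1) and convexity, $\mathcal R(\hat x_k)\ge\mu\epsilon^2N^{-2/D}$ on this event. ∎

### 4.4 Proof of Theorem 3.5

Choose smooth functions $\psi,\chi$ on $R$, supported in $[-1,1]$, with $\psi$ odd and $\psi'(0)=\chi(0)=1$. Write $u=(u_1,u_2,q)$ with $q\in R^{d-2}$, and put $y=(u_1,q)$. For $\sigma=\pm1$ and small $\ell>0$, define
$$h_\sigma(y)=-\frac{\|y\|^2}2+\sigma\ell^3\,\psi\Big(\frac{u_1}\ell\Big)\chi\Big(\frac{\|q\|^2}{2\ell^2}\Big),\qquad\mathcal U_\sigma=\{u:-1\le u_2\le h_\sigma(y)\}.$$
We have $\nabla^2h_\sigma=-I+O(\ell)$, and the third derivatives are bounded independently of $\ell$. The two sets are therefore convex bodies. Reflection in $u_1$ exchanges them, so their volumes are equal.

In the coordinates $y$ and $z=h_\sigma(y)-u_2$, the density is constant and $f=xu_1+h_\sigma(y)-z$. For $x\in X$, the maximizer has $z=0$ and $q=0$, and $u_1=W_\sigma'(x)$ solves $x+\partial_1h_\sigma(u_1,0)=0$. Hence $W_\sigma''=1+O(\ell)$, and
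$$x_\sigma^*=-\sigma\ell^2,\qquad\mathcal R_\sigma(x)\ge\tfrac13(x+\sigma\ell^2)^2.\tag{13}$$
Strong concavity of $h_\sigma$ and the bound on its third derivatives make all estimates in Section 4.2 uniform in $\ell$. This proves (a).

A sampled cost function reveals exactly $(u_1,u_2)$. Put $\rho=-u_2-u_1^2/2$ and $\kappa=(d-2)/2>1$. Let $s_\sigma$ be the solution of
$$s-\sigma\ell^3\psi(u_1/\ell)\,\chi(s/\ell^2)=\rho,$$
whose left side is strictly increasing in $s$ for small $\ell$. The section of $\mathcal U_\sigma$ at $(u_1,u_2)$, for $u_2\ge-1$, is $\{\|q\|^2/2\le s_\sigma\}$. So the observed density $p_\sigma$ is proportional to $([s_\sigma]^+)^\kappa$, with a bounded normalizing factor common to both signs.

We have $|s_\sigma-\rho|\le C\ell^3$, and $s_\sigma=\rho$ unless $|u_1|\le\ell$ and $|\rho|\le\ell^2$. Split the integral at $\rho=2C\ell^3$ and apply the mean value theorem above that point:
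$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le C'\ell\Big(\ell^{3\kappa+3}+\ell^6\int_0^{\ell^2}\rho^{\kappa-2}d\rho\Big)\le C''\ell^{2\kappa+5}=C''\ell^{d+3}.$$

We finish with Le Cam's two-point argument [18]. Take $\ell=(4C''N)^{-1/(d+3)}$. The total variation distance between the two laws of the $N$ observations is at most $(NC''\ell^{d+3})^{1/2}=1/2$. Every rule $\hat x$ therefore satisfies
$$\Pr\nolimits_+\{\hat x\ge0\}+\Pr\nolimits_-\{\hat x\le0\}\ge\tfrac12 .$$
By (13), for one sign its regret is at least $\ell^4/3$ with probability at least $1/4$. ∎

## 5 Applications to Statistical Learning Problems

### 5.1 Linear Classification

Consider linear classifiers without an offset, and let $u\in R^d$ be an input vector multiplied by its label $\pm1$. Take $f(w,u)=-w^\top u$ and $X=\{\|w\|\le1\}$. Then $-W(w)=\min_{u\in\mathcal U}w^\top u$ is the margin over the whole population, and $\mathcal R(w)$ is the margin lost.

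For separable data, $(P_1)$ is hard margin support vector classification. Problem $(P_k)$ is the conditional geometric score problem of [16, Section 5.1] without an offset. It gives the direction of $\nu$-support vector classification [17] with $\nu=k/N$.

**Corollary 5.1.** *Let $d\ge2$, and let $\mathcal U$ be a convex body not containing the origin, with $C^3$ boundary of positive curvature. Let $u$ have a positive $C^1$ density on $\mathcal U$. The expected margin lost by the hard margin classifier has exact order $N^{-2/(d+1)}$. For $(P_k)$ with $k\asymp N^{2/(d+3)}$, and for $(B_\lambda)$ with any fixed $\lambda>0$, it is $O(N^{-4/(d+3)})$.*

*Proof:* Let $u^*$ be the point of $\mathcal U$ nearest the origin. Then $w^*=u^*/\|u^*\|$, and the worst case is regular with $m=1$. For $\|w\|\le1$,
$$\mathcal R(w)\ge\|u^*\|(1-w^\top w^*)\ge\tfrac12\|u^*\|\,\|w-w^*\|^2 .$$
Proposition 2.3 and Corollary 3.3 give the upper bounds.

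For the lower bound, use the event in Step 5 of Section 4.3, with $k=1$ and any $y_0\ne0$. Let $u$ be the sample in $\mathcal V$. If the solution were within $\epsilon\ell$ of $w^*$, then $u$ would be its only active sample, so the solution would equal $u/\|u\|$. The tangent plane of $\mathcal U$ at $u^*$ is orthogonal to $u^*$. Hence $u/\|u\|$ is at distance at least $c_1\ell$ from $w^*$, with $c_1>0$ independent of small $\epsilon$. This is a contradiction for $\epsilon<c_1$. So the regret is at least $\frac12\|u^*\|\epsilon^2\ell^2$ with probability bounded below. ∎

On such perfectly separable data, a soft margin thus gives a larger expected population margin than the hard margin for all large $N$.

### 5.2 Linear Regression

Robust least squares [8] is an instance of the quadratic uncertainty model of [16]. Let $Z\in R^{p\times n}$, $n\ge2$, be a design matrix, let $q\in R^p$ be the responses, and fix $\rho>0$. Take
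$$f(w,U)=\|(Z+\rho U)w-q\|^2,$$
with the measurement error $U$ uniform on the Frobenius unit ball, so that $d=pn$. Put $a=\|Zw-q\|$ and $e=\rho\|w\|$. Then $W=(a+e)^2$. This problem can be solved without sampling, but it lets us check the hypotheses of Theorem 3.4 explicitly.

Suppose that $w^*$ is interior to $X$, and that $Zw^*$ and $q$ are linearly independent. The Hessian of $e$ vanishes only along $w^*$, and that of $a$ is positive in this direction. Hence $M\succ0$.

Near $w^*$, the unique worst scenario is $U^*(w)=(Zw-q)w^\top/(a\|w\|)$. Its derivative is nonzero, so $v>0$. Use the radial depth $z$ and tangent coordinates $(y',y'')\in R^{p-1}\times R^{d-p}$, where $y'$ contains the directions that change $Uw$ to first order. Expanding $f$ gives
$$Q_w=2e(a+e)z+ae\|y'\|^2+e(a+e)\|y''\|^2 .$$
The worst case is therefore regular with $m=1$. From (1) and $\nabla(a+e)(w^*)=0$,
$$\nabla\log c(w^*)=\frac12\Big(\frac{p-1}a-\frac{d+1}e\Big)\nabla e .$$
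Thus Theorem 3.4 applies unless $(d+1)a=(p-1)e$ at $w^*$.

## 6 Conclusions

The bias-variance trade-off suggested in [16] does not occur for optimal values, but it does occur for the worst-case cost of the decision. Under the conditions of Theorem 3.4 with $D>2$, averaging a growing number of the worst samples lowers the regret from order $N^{-2/D}$ to order $N^{-4/(D+2)}$. A fixed slack budget attains this rate automatically.

The required sample size still grows exponentially with $D$, and we have not tracked the dependence of the finite-sample constants on $D$. Theorem 3.5 leaves out $d\le4$, and it does not cover rules that know the uncertainty set. Problems with several worst scenarios, such as Chebyshev regression, fall outside our assumptions, and Example 3.6 shows that tuning $\beta$ need not help there. It would be useful to detect this situation from the samples and reduce the budget accordingly.
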